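# THE PRICE OF RESISTING FEATURE INTERFACES IN CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A component that prepares the features of a contextual-bandit learner can change the learner's decisions without changing its reward task. This was recently shown for one ridge-based learner. We determine whether a different learner could prevent it. Suppose a leader may apply any linear map with singular values in $[\alpha,1]$. We prove that *every* follower with regret $R$ over $H$ rounds can be steered: on some instance, the leader raises a per-round objective in $[0,1]$ by $\Omega(\min\{1,H\log(1/\alpha)/R^2\})$. Every nearly minimax-optimal follower therefore concedes an almost linear cumulative gain. We construct a follower, TRIM, that matches this bound in each fixed dimension. We then classify the connected algebraic groups of interfaces that contain the global rescalings. The least possible steering at regret $R$ is $0$, $\exp(-\Theta(R^2/H))$, or $\Theta(H/R^2)$, and a test on the Lie algebra decides which. Coordinate-wise rescalings can be neutralized at regret $\widetilde O(d\sqrt H)$, but they have the full steering power against every rotation-invariant follower.

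## 1 INTRODUCTION

In a modular decision system, one component often prepares the features on which another component learns. Anonymous (2027) observed that this gives the upstream *leader* a way to influence the downstream *follower*. An invertible rescaling of the features preserves all rewards, yet it changes the actions of a softmax variant of LinUCB. That work learns a rescaling that serves the leader's objective and shows that the follower keeps regret $\widetilde O(d\sqrt H)$.

The mechanism identified there is the follower's ridge penalty, which depends on the coordinates. The leader's influence might therefore be an artifact of one algorithm. It might also be a short transient, since the follower eventually learns the rewards. This leaves a basic question open: *how much control must a learner concede to whoever prepares its features?*

We answer this question for arbitrary followers. The *steerability* of a follower is the largest increase in the leader's normalized objective that an interface can produce, over all instances and leader utilities. For linear interfaces with singular values in $[\alpha,1]$ and fixed dimension, the optimal trade-off is

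$$\text{steerability}\times\text{regret}^2\ \asymp\ H\log(1/\alpha).$$

Thus a follower with regret $\widetilde O(\sqrt H)$ concedes a cumulative gain of $H/\mathrm{polylog}(H)$, even to interfaces with condition number $1.01$. The smallest bound that can hold for both the follower's regret and the leader's cumulative gain has order $H^{2/3}$.

**Contributions.**

- We prove the lower bound in this trade-off for every follower, using only bounded features and a bounded reward parameter (Theorem 1a).
- We develop *Triangular Randomized Interface Masking* (TRIM), which attains the trade-off with no logarithmic loss (Theorem 1b).
- We settle the coordinate-wise class. One follower is immune to it at nearly optimal regret, while rotation-invariant followers obey the full trade-off (Theorem 2).
- We show that exactly three trade-offs occur among algebraic groups of interfaces (Theorem 3).

## 2 RELATED WORK

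**Steering learning agents.** Anonymous (2027) introduced the feature-interface model, gave one- and two-round examples of steering, and proved a stationarity guarantee for the leader. Which no-regret learners can be exploited has been studied in auctions and repeated games (Braverman et al., 2018; Deng et al., 2019). Kleine Buening et al. (2024) let individual arms misreport their features. Chen & Lu (2026) trade regret against the run-to-run variability of arm counts. Our leader has a weaker instrument than the strategic agents in these works: one invertible map, fixed in advance, that preserves every reward and linear realizability.

**Invariant online learning.** With full information, there are algorithms invariant to coordinate-wise rescaling (Ross et al., 2013; Kotłowski, 2017; Kempka et al., 2019). There are also algorithms invariant to all linear maps, whose bounds depend on the conditioning of the data (Luo et al., 2016; Kotłowski, 2017). Kotłowski (2017) and Chen et al. (2026) prove that fully scale-free regret bounds are impossible when $d\ge2$. The impossibility of zero steerability for general linear maps is a bandit counterpart of those results. Their lower bounds use comparators of unrestricted norm and do not quantify the effect of a single well-conditioned map. We determine that effect at each regret level and for each group.

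**Techniques.** Our hard instances use nested ternary intervals, as in the regret lower bound of Li et al. (2019). We compare instances along a chain, as in group privacy (Dwork et al., 2006). Averaging over an almost invariant distribution on a triangular group is classical (Følner, 1955; Bondar & Milnes, 1981). Our base follower uses the reduction from bandits to regression of Foster & Rakhlin (2020), with the log-determinant barrier of Foster et al. (2020). The new steps are a chain of logarithmic length that stays among bounded instances, and an online reduction to the triangular group whose regret cost matches that chain.

## 3 PROBLEM FORMULATION

**Deployments.** Fix $d,K,H\ge2$. An *instance* $\mathcal I$ specifies features $\phi_t(a)\in\mathbb R^d$ for $t\in[H]$ and $a\in[K]$. It also specifies the conditional law of each reward $Y_t\in[-1,1]$, whose mean given the past and the action $a_t$ is $\mu_t(a_t)$. For an invertible matrix $W$, the instance $W\mathcal I$ has features $W\phi_t(a)$ and the same reward laws.

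A *follower* is any randomized rule that chooses $a_t$ from the features exposed through round $t$ and its earlier actions and rewards. It may know $H$ and the interface class. It sees neither $W$ nor the raw features. Its regret is $\mathbb E\sum_t(\max_a\mu_t(a)-\mu_t(a_t))$.

**Assumption 1 (Admissible instances).** *We have $\|\phi_t(a)\|_2\le1$ and $\mu_t(a)=\langle\theta,\phi_t(a)\rangle$ for some $\|\theta\|_2\le1$.*

This is the model of Anonymous (2027) with unit bounds, conditioned on the reward parameter and the exogenous contexts. Randomizing them does not increase the suprema below.

**Interface classes.** An *interface group* $G$ is the identity component of a subgroup of $\mathrm{GL}_d(\mathbb R)$ that is defined by polynomial equations and contains the positive multiples of $I$. For $\alpha\in(0,1)$, let

$$\mathcal W_\alpha(G):=\{W\in G:\ \text{all singular values of }W\text{ lie in }[\alpha,1]\},\qquad \lambda:=\log(1/\alpha).$$

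Write $\mathsf{GL}$ for the matrices of positive determinant and $\mathsf{Diag}$ for the positive diagonal matrices. Then $\mathcal W_\alpha(\mathsf{Diag})$ is the original class $[\alpha,1]^d$.

**Leader objective.** For utilities $u_t(a,y)\in[0,1]$, let $J(\mathcal I):=\mathbb E\sum_t\omega_tu_t(a_t,Y_t)$, where the weights $\omega_t\propto\gamma^{t-1}$ sum to one. We take $\gamma\in[1-1/H,1]$, so that the leader values the whole deployment and $\omega_t\ge1/(3H)$. Our upper bounds control the total variation distance between trajectories, so they hold for every $\gamma$.

**Steerability and follower guarantee.** For a follower $F$, define

$$\mathrm{Steer}(F;G):=\sup_{\mathcal I,\,u,\,W}\big[J(W\mathcal I)-J(\mathcal I)\big],$$

where $\mathcal I$ is admissible and $W\in\mathcal W_\alpha(G)$. Let $\mathrm{Reg}(F;G)$ be the supremum of the regret on the same instances $W\mathcal I$. We study

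$$\mathrm{Steer}^\star_G(R):=\inf\{\mathrm{Steer}(F;G):\mathrm{Reg}(F;G)\le R\}.$$

## 4 THE TRIM METHOD

TRIM hides the leader's map inside a much larger random map chosen by the follower. We first give a base follower that tolerates large distortions, and then construct the random map.

### 4.1 A Base Follower without Units

**Proposition 1 (Base follower).** *For each $\kappa\ge1$ there is a follower $B_\kappa$ whose decision rule is unchanged when the features are multiplied by a positive diagonal matrix. Suppose its features $z_t(a)$ satisfy $\mu_t(a)=\langle\psi,z_t(a)\rangle$ and $|\psi_iz_{t,i}(a)|\le\kappa$ for all $t,a,i$. Then its regret is $O(d\sqrt{H\log(\kappa dH)})$.*

A distortion of size $e^L$ therefore costs only a factor of order $\sqrt L$ in regret.

### 4.2 Masking the Interface

The group $\mathsf{GL}$ is not amenable, so no random matrix has a law that is arbitrarily close to invariant under all interfaces. The order in which features arrive removes this obstacle. In the Gram–Schmidt coordinates of the observed sequence, every interface acts as an upper triangular matrix, and triangular matrices can be masked.

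**Algorithm 1: TRIM with width $L$**

1. Draw a unit upper triangular matrix $T$ with independent $\mathrm{Unif}[-1,1]$ entries above the diagonal.
2. Independently draw $x_i\sim\mathrm{Unif}[2iL,(2i+1)L]$ for $i\in[d]$, and set $D=\mathrm{Diag}(e^{x_1},\dots,e^{x_d})$.
3. Apply Gram–Schmidt to the exposed features as they arrive, ordered by round and then by action. Let $y_t(a)\in\mathbb R^d$ be the coordinates of a feature in the resulting orthonormal vectors, padded with zeros.
4. Run $B_\kappa$ on the features $TDy_t(a)$, with $\kappa=d^22^de^{2dL}/\alpha$.

Each feature is orthogonal to all Gram–Schmidt vectors created after it, so its coordinates never need revision.

**Proposition 2 (Masking).** *Let $L\ge\max\{4\lambda,8\log d\}$. For every instance $\mathcal I$ and every $W\in\mathcal W_\alpha(\mathsf{GL})$, the laws of TRIM's action–reward trajectory on $\mathcal I$ and $W\mathcal I$ are within $2d\lambda/L$ in total variation.*

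## 5 THEORETICAL GUARANTEES

**General linear interfaces.** Let $m:=\min\{\lfloor d/2\rfloor,\lfloor\log_2K\rfloor\}$ and $R_0:=\sqrt{dmH}$. Up to logarithmic factors, $R_0$ is the minimax regret (Abbasi-Yadkori et al., 2011; Li et al., 2019).

**Theorem 1 (Steering–regret law).** *There are universal constants $c,C>0$ such that the following hold.*

*(a) Let $R_0\le R\le H/(1600\sqrt d)$. Every follower $F$ with regret at most $R$ on all admissible instances satisfies*

$$\mathrm{Steer}(F;\mathsf{GL})\ge c\min\Big\{1,\ \frac{R_0^2\log(1/\alpha)}{R^2}\Big\}.$$

*(b) Let $R^2\ge Cd^3H\log(dH/\alpha)$. With a suitable width, TRIM satisfies*

$$\mathrm{Reg}(\mathrm{TRIM};\mathsf{GL})\le R,\qquad \mathrm{Steer}(\mathrm{TRIM};\mathsf{GL})\le \frac{Cd^4H\log(1/\alpha)}{R^2}.$$

*On the common range, $\mathrm{Steer}^\star_{\mathsf{GL}}(R)=\Theta_d(H\log(1/\alpha)/R^2)$.*

The idea behind part (a) is visible when $d=2$. There are $n\asymp R^2/H$ phases. One coordinate carries the reward, and an irrelevant coordinate triples from each phase to the next. Low regret forces the follower to act correctly in most phases. Once the irrelevant coordinate reaches unit size, however, a bounded shear hides the correct action. Every phase can be brought to that position by at most $n$ bounded rescalings. Hence either a shear or a rescaling changes an $\Omega(1/n)$ fraction of the decisions.

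**Coordinate-wise interfaces.** Call a follower *isotropic* if its trajectory has the same law on $\mathcal I$ and $O\mathcal I$ for every instance $\mathcal I$ and orthogonal $O$. Examples include LinUCB, Thompson sampling with a spherical prior, and the follower of Anonymous (2027).

**Theorem 2 (Coordinate-wise rescaling).**

*(a) For every $\alpha$, we have $\mathrm{Steer}(B_1;\mathsf{Diag})=0$ and $\mathrm{Reg}(B_1;\mathsf{Diag})=O(d\sqrt{H\log(dH)})$.*

*(b) Every isotropic follower satisfies $\mathrm{Steer}(F;\mathsf{Diag})=\mathrm{Steer}(F;\mathsf{GL})$, and TRIM is isotropic. Among isotropic followers, both parts of Theorem 1 therefore hold for the class $[\alpha,1]^d$.*

No choice of scalar ridge, confidence widths or temperatures can therefore make a low-regret LinUCB follower immune. Immunity requires a follower that treats the coordinate axes specially.

**Classification of interface groups.** Let $\mathfrak g$ be the Lie algebra of $G$. We say that $G$ has

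- *type I* if $\mathfrak g$ contains no nonzero nilpotent matrix;
- *type II* if $\mathfrak g$ contains one, and every element of $\mathfrak g$ that is diagonalizable over $\mathbb R$ commutes with all of $\mathfrak g$;
- *type III* otherwise.

**Theorem 3 (Trichotomy).** *Fix an interface group $G$ and $\alpha\in(0,1)$. There are $c,C>0$, depending only on $G$ and $\alpha$, such that for $C\sqrt{H\log H}\le R\le cH$,*

$$\begin{aligned}
&\text{type I:}&&\mathrm{Steer}^\star_G(R)=0,\\
&\text{type II:}&e^{-CR^2/H}\le\ &\mathrm{Steer}^\star_G(R)\le e^{-cR^2/H},\\
&\text{type III:}&cH/R^2\le\ &\mathrm{Steer}^\star_G(R)\le CH/R^2.
\end{aligned}$$

*In particular, zero steerability is compatible with sublinear regret exactly when $G$ has type I.*

| Type | Examples of interfaces | Regret needed for steerability $H^{-1/2}$ |
|---|---|---|
| I | diagonal; circulant; scaled rotations | $\widetilde O(H^{1/2})$, even for steerability $0$ |
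| II | triangular Toeplitz; triangular with constant diagonal | $\widetilde O(H^{1/2})$, but $\Omega(H)$ for steerability $0$ |
| III | all linear maps; triangular; block-diagonal with a block of size at least $2$ | $\Theta(H^{3/4})$ |

**The role of changing contexts.** Our lower bounds use contexts that change over time, which the model permits. This is necessary. The next statement is in the spirit of the positive results of Chen et al. (2026) for smooth covariates.

**Proposition 3 (I.i.d. contexts).** *There is a follower that is unaffected by every invertible interface and has regret $O(d\sqrt{H\log(dH)})$ whenever Assumption 1 holds and the lists $(\phi_t(a))_{a\in[K]}$ are i.i.d. across rounds.*

## 6 CONCLUSION

Every follower that learns quickly can be steered through well-conditioned linear interfaces, and halving its steerability requires doubling its squared regret, up to constants. For smaller interface groups, the Lie algebra determines whether resistance is free, logarithmically costly or polynomially costly. These are worst-case statements over instances and leader utilities. Two questions remain. The dimension dependence in Theorem 1 lies between $dm$ and $d^4$. Also, although the mask is cheap to apply, our base follower enumerates exponentially many experts.

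## A NOTATION AND PROOF ROADMAP

Unmarked norms are Euclidean or operator norms, and $\mathrm{TV}$ denotes total variation distance. We use two elementary facts.

- **(A1)** The leader's return lies in $[0,1]$. Hence $|J(\mathcal I)-J(\mathcal I')|$ is at most the total variation distance between the two action–reward trajectories.
- **(A2)** If $Z$ is uniform on a set $\Omega$ and $\Phi$ is a volume-preserving bijection, then $\mathrm{TV}(\Phi(Z),Z)=\mathbb P(\Phi(Z)\notin\Omega)$.

Appendices B and C prove the upper bounds. Appendix D proves the lower bound and is independent of them. Appendix E proves Theorems 2 and 3, and Appendix F proves Proposition 3.

## B PROOF OF PROPOSITION 1

**Step 1: invariant experts.** Put $\zeta=1/(dH)$ and $\nu_{t,i}=\max_a|z_{t,i}(a)|$. An expert chooses, for each coordinate $i$, a time $\tau_i\in[H]$ and a weight $w_i\in[-\kappa,\kappa]\cap(\zeta^2/\kappa)\mathbb Z$. It predicts

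$$f_t(a)=\sum_{i:\ \tau_i\le t,\ \nu_{\tau_i,i}>0}w_i\,\frac{z_{t,i}(a)}{\nu_{\tau_i,i}}.$$

If $\|f_t\|_\infty>2$, it predicts the zero vector in that round instead. There are $M\le(3\kappa^2d^2H^3)^d$ experts. Their predictions and $\mu_t$ lie in the subspace

$$E_t:=\{(\langle\psi',z_t(a)\rangle)_{a\in[K]}:\psi'\in\mathbb R^d\}\subseteq\mathbb R^K.$$

Positive diagonal rescaling changes neither the predictions nor $E_t$.

One expert $f^\star$ satisfies $\|f^\star_t-\mu_t\|_\infty\le1/H$ for all $t$. To find it, let $\tau_i$ be the first round with $|\psi_i|\nu_{t,i}\ge\zeta$, and let $w_i$ be a grid point nearest to $\psi_i\nu_{\tau_i,i}$. If there is no such round, take $w_i=0$, which gives error below $\zeta$ in coordinate $i$. Before round $\tau_i$, the error in coordinate $i$ is likewise below $\zeta$. From round $\tau_i$ on, it is at most

$$\frac{\zeta^2}{\kappa}\cdot\frac{|\psi_iz_{t,i}(a)|}{|\psi_i|\nu_{\tau_i,i}}\le\zeta.$$

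The total error is at most $d\zeta=1/H$. In particular, this expert's prediction is never replaced by zero.

**Step 2: aggregation.** Let $\widehat f_t\in E_t$ be the average of the predictions, with weights proportional to $\exp(-\frac1{18}\sum_{s<t}(f_s(a_s)-Y_s)^2)$. The function $e^{-x^2/18}$ is concave on $[-3,3]$. The exponential-weights bound (Cesa-Bianchi & Lugosi, 2006, Section 3.3) therefore gives, on every trajectory,

$$\sum_t(\widehat f_t(a_t)-Y_t)^2\le\sum_t(f^\star_t(a_t)-Y_t)^2+18\log M\le\sum_t(\mu_t(a_t)-Y_t)^2+5+18\log M.$$

Let $\pi_t$ be the action distribution and $\Delta_t^2:=\sum_a\pi_t(a)(\widehat f_t(a)-\mu_t(a))^2$. Taking expectations yields $\mathbb E\sum_t\Delta_t^2\le5+18\log M$.

**Step 3: action selection.** If $E_t=\{0\}$, play action $1$, at no regret. Otherwise let $b_a^\top$ be the rows of a matrix whose columns form a basis of $E_t$. Put $\Sigma(\pi)=\sum_a\pi(a)b_ab_a^\top$. Choose $\pi_t$ as the minimum-norm maximizer of

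$$\langle\pi,\widehat f_t\rangle+\eta\log\det\Sigma(\pi)$$

over the simplex. This choice depends only on $\widehat f_t$ and $E_t$, which proves invariance.

Write $\beta_a^2=b_a^\top\Sigma(\pi_t)^{-1}b_a$. First-order optimality gives $\widehat f_t(a)+\eta\beta_a^2\le\langle\pi_t,\widehat f_t\rangle+\eta d$. Since $\mu_t-\widehat f_t\in E_t$, Cauchy–Schwarz gives $|\mu_t(a)-\widehat f_t(a)|\le\beta_a\Delta_t$. Hence, for every $a$,

$$\mu_t(a)-\langle\pi_t,\mu_t\rangle\le\eta d-\eta\beta_a^2+\beta_a\Delta_t+\Delta_t\le\eta(d+1)+\frac{\Delta_t^2}{2\eta}.$$

Sum over $t$ and take $\eta=\sqrt{\log(\kappa dH)/H}$. □

## C ANALYSIS OF TRIM

### C.1 Proof of Proposition 2

**Step 1: the interface becomes triangular.** An invertible map preserves linear dependence, so the same features create new Gram–Schmidt vectors in $\mathcal I$ and in $W\mathcal I$. Collect those raw features as the columns of $B$. Write the QR factorizations as $B=QR_1$ and $WB=Q'R_2$. Then $WQ=Q'A$, where $A=R_2R_1^{-1}$ is upper triangular with positive diagonal and singular values in $[\alpha,1]$. Extend $A$ to size $d$ by an identity block.

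If $y_t(a)$ are the coordinates on $\mathcal I$, those on $W\mathcal I$ are $Ay_t(a)$. The matrix $A$ does not depend on $T$ or $D$. It therefore suffices to bound $\mathrm{TV}(TDA,TD)$.

The diagonal entries of $A$ are eigenvalues, so they lie in $[\alpha,1]$. Since $A^{-\top}$ is lower triangular, for $k<j$ we have

$$|A_{kj}|\le\|A-A^{-\top}\|\le\alpha^{-1}-\alpha.$$

**Step 2: the diagonal part.** Let $A_0$ be the diagonal part of $A$. Write

$$TDA=(TE)D',\qquad D'=DA_0,\qquad E=DAA_0^{-1}D^{-1}.$$

Passing from $D$ to $D'$ shifts each $x_i$ by a fixed amount of at most $\lambda$. Thus $\mathrm{TV}(D',D)\le d\lambda/L$.

**Step 3: the off-diagonal part.** The matrix $E$ is unit upper triangular. For $k<j$ we have $x_j-x_k\ge L$, so

$$|E_{kj}|\le e^{-L}(e^{2\lambda}-1)\le2\lambda e^{-L/2}.$$

Condition on $D$. For $i<j$,

$$(TE)_{ij}=T_{ij}+\sum_{i\le k<j}T_{ik}E_{kj}.$$

This is a volume-preserving affine map of the free entries of $T$. Each entry is shifted by at most $2d\lambda e^{-L/2}$, by an amount independent of that entry. It therefore leaves $[-1,1]$ with probability at most $d\lambda e^{-L/2}$. By (A2),

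$$\mathrm{TV}(TE,T\mid D)\le\tfrac12d^3\lambda e^{-L/2}\le d\lambda/L,$$

using $d^2e^{-L/4}\le1$ and $Le^{-L/4}\le2$. Comparing $(TE,D')$ with $(T,D')$ and then with $(T,D)$ proves the claim. □

### C.2 Proof of Theorem 1(b)

On $W\mathcal I$, the Gram–Schmidt coordinates have norm at most $1$ and represent $\mu_t$ with a parameter of norm at most $1/\alpha$. We have $\|T\|\le d$ and, by back substitution, $\|T^{-1}\|\le d2^d$. The condition number of $D$ is at most $e^{2dL}$. Proposition 1 thus applies with the stated $\kappa$.

For $L\ge8\log(dH/\alpha)$, the regret is therefore at most $C_1\sqrt{d^3HL}$, with $C_1$ universal. Take $L=R^2/(C_1^2d^3H)$, which is large enough by the hypothesis on $R$. Proposition 2 and (A1) complete the proof. □

## D THE LOWER BOUND

Throughout this appendix, fix $G$ and a follower with regret at most $R$ on all admissible instances.

### D.1 Comparing Instances

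Define the pseudometric

$$\mathrm{dist}(\mathcal I,\mathcal I'):=\frac1H\sum_{t=1}^H\mathrm{TV}\big(a_t\text{ on }\mathcal I,\ a_t\text{ on }\mathcal I'\big).$$

Let $\varepsilon$ be the supremum of $\mathrm{dist}(\mathcal I,W\mathcal I)$ over admissible $\mathcal I$ and $W\in\mathcal W_\alpha(G)$. Call $V\in G$ *mild* if $\|V\|,\|V^{-1}\|\le e^{\lambda/2}$.

**Lemma 1.** *We have $\mathrm{Steer}(F;G)\ge\varepsilon/3$. If $V$ is mild and $\mathcal I$ is admissible, then $\mathrm{dist}(\mathcal I,\sqrt\alpha V\mathcal I)\le\varepsilon$. If $V\mathcal I$ is also admissible, then $\mathrm{dist}(\mathcal I,V\mathcal I)\le2\varepsilon$.*

*Proof.* Let $u_t$ be the indicator of the actions whose probability in round $t$ is larger on $W\mathcal I$ than on $\mathcal I$. Since $\omega_t\ge1/(3H)$, the leader gains at least $\mathrm{dist}(\mathcal I,W\mathcal I)/3$. For the other claims, both $\sqrt\alpha V$ and $\sqrt\alpha I$ belong to $\mathcal W_\alpha(G)$. Compare each of $\mathcal I$ and $V\mathcal I$ with $\sqrt\alpha V\mathcal I$. □

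### D.2 Frames

A *frame* of size $p$ consists of orthonormal vectors $e_1,f_1,\dots,e_p,f_p$ and matrices $P,N_1,\dots,N_p\in\mathfrak g$ such that

$$Pe_i=e_i,\qquad Pf_i=0,\qquad N_ie_{i'}=\mathbf 1\{i=i'\}f_i,\qquad N_if_{i'}=0.$$

The rescaling $D_r:=\exp(-r(\log3)P)$ sends $e_i$ to $3^{-r}e_i$. The shear $S_b:=\exp(\sum_ib_iN_i)$ sends $e_i$ to $e_i+b_if_i$. Both lie in $G$ and fix every $f_i$. The frame has *constant* $\Gamma\ge1$ if, for all $b\in\mathbb R^p$,

$$\|P\|\le\Gamma,\qquad\Big\|\sum_ib_iN_i\Big\|\le\Gamma\|b\|_\infty,\qquad\|S_b\|\le(1+\|b\|_\infty)^\Gamma.$$

**Proposition 4.** *Suppose $G$ has a frame of size $p$ and constant $\Gamma$. Let $m$ be any divisor of $p$ with $2^m\le K$, and let $\sqrt{pmH}\le R\le H/(1600\sqrt d)$. Then*

$$\varepsilon\ge\frac1{1536}\min\Big\{1,\frac{\lambda}{\Gamma n_0}\Big\},\qquad n_0:=\frac{2^{16}R^2}{pmH}.$$

*Proof of Theorem 1(a).* For $\mathsf{GL}$, use standard basis vectors, $P=\sum_ie_ie_i^\top$, $N_i=f_ie_i^\top$ and $\Gamma=1$. Let $p$ be the largest multiple of $m$ not exceeding $d/2$. Then $p\ge d/6$, and Proposition 4 and Lemma 1 give the claim. □

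The rest of this appendix proves Proposition 4.

### D.3 The Instances

Let $r$ be an integer with $1\le r\le n_0$. Put

$$g=\frac pm,\qquad Q=\Big\lceil\frac{n_0}r\Big\rceil,\qquad n=Qr,\qquad \ell=g\Big\lfloor\frac H{gn}\Big\rfloor,\qquad\delta=\frac{16R}{mH}.$$

Then $n_0\le n\le2n_0$, and the upper bound on $R$ gives $gn\le H$. Consequently,

$$\frac H{2n}\le\ell\le\frac Hn,\qquad\frac{\delta^2\ell}g\le\frac1{256}.\tag{1}$$

Divide the first $n\ell$ rounds into $n$ phases of length $\ell$. Partition $[p]$ into $g$ sets of size $m$ and activate them cyclically, one per round. Write $\mathcal P_t$ for the set active in round $t$. Each index is active $\ell/g$ times per phase. Assign a vector in $\{\pm1\}^m$ to each action, using every vector at least once. Write $a^i$ for the sign that action $a$ assigns to $i\in\mathcal P_t$.

For $\xi\in[-1,1]^{n\times p}$, define

$$s_{j,i}:=\sum_{j'=j}^n3^{j-j'}\xi_{j',i}.$$

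We have $|s_{j,i}|\le3/2$. If $\xi$ is a sign array, then $\xi_{j,i}s_{j,i}\ge1/2$.

For $k\in[n]$, the instance $\mathcal I_{\xi,k}$ has rewards in $\{\pm1\}$. In a round $t$ of phase $j\le k$,

$$\phi_t(a)=\frac1{11\sqrt m}\sum_{i\in\mathcal P_t}a^i\big(3^{j-k}e_i+s_{j,i}f_i\big),\qquad\mu_t(a)=\delta\sum_{i\in\mathcal P_t}a^is_{j,i}.$$

All later features and means are zero. Note that $|\mu_t(a)|\le24R/H\le1/2$.

**Lemma 2 (Admissibility).** *The instances $D_x\mathcal I_{\xi,k}$ with real $x\ge0$, and $S_b\mathcal I_{\xi,k}$ with $\|b\|_\infty\le9$, are admissible.*

*Proof.* The feature norms are at most $\sqrt{1+10.5^2}/11<1$. A valid parameter is $11\delta\sqrt m\sum_i(f_i-b_ie_i)$, with $b=0$ in the first case. Its norm is at most $176\sqrt{82g}\,R/H\le1$. □

**Lemma 3 (A shear imitates a change of digit).** *Let $j\le k$, and let $\xi'\in[-1,1]^{n\times p}$ be obtained from $\xi$ by adding $h$ to entry $(j,i)$. Let $b'$ be obtained from $b$ by adding $h3^{k-j}$ to entry $i$. For every $c>0$, the trajectories through phase $j$ on $cS_{b'}\mathcal I_{\xi,k}$ and $cS_b\mathcal I_{\xi',k}$ are within $|h|/16$ in total variation.*

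*Proof.* In a phase $j'\le j$, the shear replaces the coefficient $s_{j',i}$ of $f_i$ by $s_{j',i}+b_i3^{j'-k}$. Each of the two modifications adds $h3^{j'-j}$ to this quantity. The two instances therefore expose identical features through phase $j$.

Their means differ only when $i$ is active, and then by $\delta|h|3^{j'-j}$. For signs with means $\mu,\mu'\in[-1/2,1/2]$, the KL divergence is at most $(\mu-\mu')^2/(1-\mu'^2)\le\frac43(\mu-\mu')^2$. By the chain rule and (1), the KL divergence between the trajectories is at most

$$\frac43\cdot\frac98\cdot\frac{\delta^2\ell}g\,h^2\le\frac{3h^2}{512}.$$

Pinsker's inequality gives the claim. □

From now on, $\xi$ is a uniformly random sign array. For a round $t$ in phase $j$ and an instance $\mathcal I$, let

$$\chi_t(\mathcal I,\xi):=\frac1m\sum_{i\in\mathcal P_t}\xi_{j,i}\,\mathbb E_{\mathcal I}[a_t^i].$$

On $\mathcal I_{\xi,n}$, the expected regret in round $t\le n\ell$ is at least $\frac{\delta m}2(1-\chi_t)$. Since $\delta mn\ell/2\ge4R$, the regret guarantee implies

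$$\frac1{n\ell}\sum_{t\le n\ell}\mathbb E_\xi\,\chi_t(\mathcal I_{\xi,n},\xi)\ge\frac34.\tag{2}$$

### D.4 A Rescaling or a Shear Must Steer

**Lemma 4.** *Fix $c>0$ and let*

$$\rho:=\max_{\xi,k}\mathrm{dist}(\mathcal I_{\xi,k},D_r\mathcal I_{\xi,k}),\qquad\sigma:=\sup_{\xi,k,\ \|b\|_\infty\le3^{r+1}}\mathrm{dist}(\mathcal I_{\xi,k},cS_b\mathcal I_{\xi,k}).$$

*Then $\rho+\sigma\ge r/(16n_0)$.*

*Proof.* Group the phases into $Q$ consecutive blocks of $r$ phases. For $1\le v\le w\le Q$, let $A_{v,w}$ be the average of $\mathbb E_\xi\,\chi_t(\mathcal I_{\xi,wr},\xi)$ over the rounds of block $v$. Each block has $r\ell\ge H/(2Q)$ rounds. Changing the instance changes $\chi_t$ by at most twice the total variation distance between the laws of $a_t$.

**Step 1: rescaling links consecutive instances.** The instances $D_r\mathcal I_{\xi,wr}$ and $\mathcal I_{\xi,(w+1)r}$ coincide through block $w$. Hence, for $w<Q$,

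$$\sum_{v\le w}|A_{v,w+1}-A_{v,w}|\le4Q\rho.\tag{3}$$

**Step 2: a random shear hides the last block.** Let $k=wr$, and let $b$ be uniform on $[-3^{r+1},3^{r+1}]^p$, independently of $\xi$. Fix a round $t$ in a phase $j$ of block $w$ and an index $i\in\mathcal P_t$. Condition on all entries of $\xi$ except $\xi_{j,i}$.

Translating $b_i$ by $2\cdot3^{k-j}\le2\cdot3^{r-1}$ changes the law of $b$ by at most $1/9$ in total variation. Apply Lemma 3 with $h=2$. After averaging over $b$, the laws of $a_t$ on $cS_b\mathcal I_{\xi,k}$ for $\xi_{j,i}=1$ and $\xi_{j,i}=-1$ are within $1/9+1/8<1/4$. It follows that

$$\mathbb E_{\xi,b}\,\chi_t(cS_b\mathcal I_{\xi,k},\xi)\le\tfrac14.$$

Comparing with the instance without the interface gives

$$A_{w,w}\le\tfrac14+4Q\sigma.\tag{4}$$

**Step 3: telescoping.** By (2), (3) and (4),

$$\frac{3Q}4\le\sum_vA_{v,Q}\le\sum_vA_{v,v}+\sum_{w<Q}\sum_{v\le w}|A_{v,w+1}-A_{v,w}|\le\frac Q4+4Q^2(\sigma+\rho).$$

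Thus $\rho+\sigma\ge1/(8Q)$, and $Q\le2n_0/r$. □

### D.5 Proof of Proposition 4

**Case 1: $\lambda\ge6\Gamma$.** Take $c=\sqrt\alpha$ and $r=\lfloor\min\{n_0,\lambda/(6\Gamma)\}\rfloor$. The matrices $D_r^{\pm1}$ and $S_b^{\pm1}$ in Lemma 4 have norm at most $e^{3\Gamma r}\le e^{\lambda/2}$, so they are mild. Lemmas 1 and 2 give $\rho\le2\varepsilon$ and $\sigma\le\varepsilon$. Therefore

$$3\varepsilon\ge\frac r{16n_0}\ge\frac1{32}\min\Big\{1,\frac\lambda{6\Gamma n_0}\Big\}.$$

**Case 2: $\lambda<6\Gamma$.** Take $c=1$, $r=1$ and $q=\lceil18\Gamma/\lambda\rceil\le24\Gamma/\lambda$. The matrices $D_{1/q}$ and $S_{b/q}$ are mild for $\|b\|_\infty\le9$. Apply each of them $q$ times. All intermediate instances are admissible by Lemma 2, so Lemma 1 gives $\rho,\sigma\le2q\varepsilon$. Hence

$$\varepsilon\ge\frac1{64qn_0}\ge\frac{\lambda}{1536\,\Gamma n_0}.\qquad\square$$

## E PROOFS OF THEOREMS 2 AND 3

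### E.1 Proof of Theorem 2

For (a), $B_1$ has the same trajectory law on $W\mathcal I$ as on $\mathcal I$ for every $W\in\mathsf{Diag}$. On an admissible instance, Proposition 1 applies with $\kappa=1$.

For (b), take a singular value decomposition $W=O_1DO_2$ of $W\in\mathcal W_\alpha(\mathsf{GL})$. Then $D\in\mathcal W_\alpha(\mathsf{Diag})$. If $\mathcal I$ is admissible, so is $\mathcal I'=O_2\mathcal I$, and isotropy gives

$$J(W\mathcal I)-J(\mathcal I)=J(D\mathcal I')-J(\mathcal I').$$

The reverse inequality between the steerabilities follows from $\mathsf{Diag}\subseteq\mathsf{GL}$. TRIM is isotropic because orthogonal maps preserve Gram–Schmidt coordinates. □

### E.2 Theorem 3, Type III

The upper bound follows from Theorem 1(b), since $G\subseteq\mathsf{GL}$. For the lower bound, we construct a frame of size one.

Let $X\in\mathfrak g$ be diagonalizable over $\mathbb R$ and not central. The map $[X,\cdot]$ on $\mathfrak g$ is diagonalizable over $\mathbb R$ and nonzero. Hence $[X,N]=\nu N$ for some nonzero $N\in\mathfrak g$ and real $\nu\ne0$. The matrix $N$ maps the $\mu$-eigenspace of $X$ into its $(\mu+\nu)$-eigenspace, so $N$ is nilpotent.

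Start from an eigenvector of $X$ outside $\ker N$ and apply $N$ repeatedly. This yields vectors $e$ and $f=Ne\ne0$ with

$$Nf=0,\qquad Xe=\mu e,\qquad Xf=(\mu+\nu)f.$$

Choose $\beta$ so that $e'=e+\beta f$ is orthogonal to $f$. Since $I\in\mathfrak g$, the matrix

$$P:=\nu^{-1}\big((\mu+\nu)I-X\big)+\beta N$$

lies in $\mathfrak g$. We have $Pe'=e'$, $Pf=0$ and $Ne'=f$. Normalizing $e'$ and $f$ and rescaling $N$ gives a frame. It has a finite constant because $\|\exp(bN)\|\le(1+|b|\|N\|)^d$. Apply Proposition 4 with $p=m=1$, and then Lemma 1. □

### E.3 Theorem 3, Lower Bound for Type II

Let $N\in\mathfrak g$ be nonzero and nilpotent. As above, after rescaling $N$ there are orthonormal $e,f$ with $Ne=f$ and $Nf=0$. Use the instances of Appendix D.3 with $p=m=r=1$ and $k=n$. Their admissibility, Lemma 3 and inequality (2) do not use $P$.

For $\xi\in[-1,1]^n$, let $\bar a_j(\xi)$ be the expected sign played on $\mathcal I_{\xi,n}$, averaged over phase $j$. By (2), there are a phase $j$ and two sign vectors, differing only in entry $j$, whose values of $\bar a_j$ differ by at least $3/2$. Join these vectors by $q=\lceil4\|N\|3^n/\lambda\rceil$ steps of size $h=2/q$ in entry $j$.

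Consider one step from $\xi$ to $\xi'$, and let $b=h3^{n-j}$. The shear $S_b$ is mild. Compare the four instances

$$\mathcal I_{\xi,n},\qquad\sqrt\alpha S_b\mathcal I_{\xi,n},\qquad\sqrt\alpha\,\mathcal I_{\xi',n},\qquad\mathcal I_{\xi',n}.$$

The first and last pairs are within distance $\varepsilon$ by Lemma 1, and Lemma 3 applies to the middle pair. Since $\ell\ge H/(2n)$,

$$|\bar a_j(\xi)-\bar a_j(\xi')|\le8n\varepsilon+h/8.$$

Summing over the steps gives $3/2\le8nq\varepsilon+1/4$. As $n\le2^{17}R^2/H$, we conclude that $\mathrm{Steer}(F;G)\ge1/(24nq)\ge e^{-CR^2/H}$. □

### E.4 Theorem 3, Upper Bounds for Types I and II

We use two classical results.

- **Levi and Cartan decompositions** (Mostow, 1955; 1956). The group $G$ has closed connected subgroups $G_r$ and $G_u$ such that $G_u$ is normal and consists of unipotent matrices, and multiplication $G_r\times G_u\to G$ is a homeomorphism. For a suitable inner product on $\mathbb R^d$, every element of $G_r$ equals $O\exp X$, with $O\in G$ orthogonal and $X\in\mathfrak g$ symmetric.
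- **Kolchin's theorem** (Kolchin, 1948). A group of unipotent matrices is simultaneously unit upper triangular in some basis.

We work in the inner product above. This changes norms by a factor that depends only on $G$.

**Step 1: exact invariance under $G_r$.** In types I and II, every element of $\mathfrak g$ that is diagonalizable over $\mathbb R$ is central. For type I, this holds because the argument of Appendix E.2 would otherwise produce a nonzero nilpotent. The symmetric elements of $\mathfrak g$ therefore commute with one another and with $G$. Their joint eigenspaces form an orthogonal decomposition of $\mathbb R^d$ that $G$ preserves. On each summand, an element of $G_r$ acts as a positive multiple of an isometry.

Let $F_\kappa$ apply online Gram–Schmidt separately in each summand and pass the concatenated coordinates to $B_\kappa$. An element of $G_r$ changes these coordinates by a positive diagonal matrix. Hence $F_\kappa$ is invariant under $G_r$.

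In type I, the Lie algebra of $G_u$ consists of nilpotent matrices and is therefore zero, so $G=G_r$. With $\kappa$ depending only on $G$, the follower $F_\kappa$ has steerability zero and regret $O_G(\sqrt{H\log H})$.

**Step 2: masking $G_u$.** Let $\mathfrak J_k$ be the linear span of all products of at least $k$ matrices $U-I$ with $U\in G_u$. By Kolchin's theorem, $\mathfrak J_d=0$. Draw independent $Z_k$ uniformly from the Frobenius unit balls of $\mathfrak J_k$ for $1\le k<d$, and set $Z_0=I$. For $s\ge2$, put

$$T:=\sum_{k=0}^{d-1}s^kZ_k.$$

The follower multiplies the exposed features by $T$ and runs $F_\kappa$.

Write $W\in\mathcal W_\alpha(G)$ as $V(I+E)$, with $V=O\exp X\in G_r$ and $E\in\mathfrak J_1$. By compactness, $\|E\|_F\le C_0$ for a constant $C_0=C_0(G,\alpha)$. Now

$$TW=V\,(V^{-1}TV)(I+E),$$

and the leading factor $V$ does not affect $F_\kappa$. Since $\exp X$ commutes with $G$, conjugation by $V$ acts on $\mathfrak J_k$ as conjugation by $O$. This is a Frobenius isometry, and it preserves $\mathfrak J_k$ because $G_u$ is normal. Thus $V^{-1}TV$ has the same law as $T$.

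It remains to compare $T(I+E)$ with $T$. Since $Z_{d-1}E=0$, right multiplication by $I+E$ replaces each $Z_k$, for $k\ge1$, by $Z_k+Z_{k-1}E/s$. This is a volume-preserving affine map of $\prod_{k\ge1}\mathfrak J_k$. It moves each component by at most $C_0/s$, and each ball has dimension at most $d^2$. By (A2) and (A1), the steerability is at most $d^3C_0/s$.

**Step 3: regret.** We have $T^{-1}=\sum_{j<d}(I-T)^j$, so $\|T\|\|T^{-1}\|$ is bounded by a fixed polynomial in $s$. Proposition 1 applies with $\log\kappa=O_{G,\alpha}(\log s)$ and gives regret $O_{G,\alpha}(\sqrt{H\log(sH)})$. Take $\log s=c_1R^2/H$ with $c_1$ small enough. If $R\ge C\sqrt{H\log H}$ with $C$ large enough, the regret is at most $R$ and the steerability is at most $e^{-c_1R^2/(2H)}$. □

## F PROOF OF PROPOSITION 3

Play action $1$ in the first $n=\lceil\sqrt H\rceil$ rounds. Among the features exposed in those rounds, select a basis of their span with maximum volume, breaking ties by index. This is a barycentric spanner (Awerbuch & Kleinberg, 2008). Call a later round *covered* if each of its features is a combination of this basis with coefficients in $[-1,1]$. On covered rounds, run $B_1$ on the coefficient vectors. On other rounds, play action $1$.

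An invertible interface multiplies the volumes of all candidate bases by the same factor. It therefore changes neither the selected indices nor the coefficients, which proves invariance.

In the new coordinates, the parameter entries are the mean rewards of the basis vectors and lie in $[-1,1]$. Conditionally on the features, Proposition 1 bounds the regret on covered rounds.

In a finite set of rounds, call a round *essential* if deleting it lowers either the dimension of the span of the features or the maximum volume of a basis. At most $d$ rounds are essential, because one maximum-volume basis uses at most $d$ rounds. If a round $t>n$ is not covered, Cramer's rule shows that it is essential in $[n]\cup\{t\}$. By exchangeability, this has probability at most $d/(n+1)$. The initial and uncovered rounds therefore add at most $2n+2dH/(n+1)=O(d\sqrt H)$ expected regret. □
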